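# On Decidable Minimal Change of Finite Kripke Models by Arbitrary Modal Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Varzinczak's method for changing action theories passes from a Kripke model to the closest models that satisfy, or falsify, a given law. Closeness is measured by the worlds and transitions added and removed. How to do this for arbitrary formulas was left open. We address the problem for the multimodal logic $\mathsf K_n$ with global axioms, over finite standard Kripke models.

Keeping all closest models makes entailment undecidable. Our main result is that one can keep a nonempty set of closest models, for every model and every satisfiable input, so that entailment is decidable after any sequence of updates, revisions and contractions. We give two such operators. One satisfies the eight Katsuno–Mendelzon update postulates, stated for classes of models, and has elementary complexity. For the other, entailment after a sequence of updates, or after a single revision or contraction, is in $\mathrm{coNExp}^{\mathrm{NP}}$. This bound is optimal: with the signature as part of the input, *every* operator that selects closest models is hard for that class. The changed theories need not be finitely axiomatizable, and we show that no such operator avoids this.

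## 1. Introduction

An agent has a description of a coffee machine according to which buying consumes her token. She now learns that every purchase can be refunded:
$$[\mathit{buy}]\langle \mathit{refund}\rangle \mathit{token}.$$
Suppose one of her models has a single transition, by *buy*, from a state with a token to a state without one. She can repair this model by removing the purchase or by adding a refund. Neither repair contains a superfluous modification.

Varzinczak (2010) builds a theory of action theory change on repairs of this kind. It treats static laws $\varphi$, effect laws $\varphi\to[a]\psi$ and executability laws $\varphi\to\langle a\rangle\top$, where $\varphi$ and $\psi$ are Boolean. The formula above has none of these forms. His concluding section asks for a syntax-independent method for arbitrary formulas, again by adding and removing worlds and transitions. It also asks how revision then relates to contraction, and suggests an application to ontologies.

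The difficulty is that nested modalities couple the repairs made at different worlds. Minimality becomes a second-order condition on a graph. The related problem of minimizing roles in description logics is undecidable (Bonatti, Lutz, & Wolter, 2009; Di Stefano, Manière, Ortiz, & Šimkus, 2025), and we shall see that reasoning about all closest models is undecidable too.

Minimal change, however, only requires the chosen models to be closest. It leaves us free to break ties between incomparable repairs. Call any way of doing so a *minimal change operator*. The question is whether some minimal change operator has decidable entailment. We answer it and determine the least possible complexity.

**Theorem 1.1** *Over finite standard Kripke models, with the signature as part of the input, the following hold.*

1. *There is a syntax-independent minimal change operator for arbitrary $\mathsf K_n$-formulas for which entailment after any sequence of updates, revisions and contractions is decidable in exponential space. After a sequence of updates, or a single revision or contraction, entailment is in $\mathrm{coNExp}^{\mathrm{NP}}$.*
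2. *For every minimal change operator, entailment after a single update, revision or contraction is $\mathrm{coNExp}^{\mathrm{NP}}$-hard.*
3. *There is a minimal change operator that satisfies the update postulates (U1)–(U8) on classes of models, and for which entailment after any sequence of changes is decidable in triply exponential space.*

The idea is to treat deletions and additions differently. Deleted transitions are minimized first. Added transitions are compared through the formulas they make true, from the innermost modalities outwards. The models selected in this way are closest models. Moreover, they remain selected when worlds are suitably identified, and this gives a small model property.

Section 2 fixes the setting. Section 3 defines the selection and Section 4 proves the small model property. Section 5 derives the two operators and assesses the postulates. Section 6 gives the lower bound and shows that the obvious alternatives are undecidable. We discuss related work in Section 7 and then conclude.

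## 2. Logical Preliminaries

### 2.1 Formulas, Sentences and Models

A *signature* consists of finitely many fluents and actions. *Formulas* are built from the fluents and $\top$ by $\neg$, $\wedge$ and $\langle a\rangle$. The other connectives and $[a]$ are abbreviations. The *length* of a formula is the number of nodes of its syntax tree. A *diamond* is a formula $\langle a\rangle\chi$, and $\chi$ is its *argument*.

We fix a supply of worlds, each carrying a valuation of the fluents, with infinitely many worlds for each valuation. A *model* $N=\langle W_N,R_N\rangle$ consists of a finite nonempty set of worlds and a set of *transitions* $(w,a,z)$ between them. Truth at a world is defined as usual.

Varzinczak allows one world per valuation and remarks that his constructions carry over to standard models. For arbitrary formulas the standard models are needed. For example, satisfying $\langle a\rangle^k\top\wedge[a]^{k+1}\bot$ takes $k+1$ worlds, however few fluents there are.

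The expression $\mathsf A\Phi$ holds in a model if $\Phi$ is true at all its worlds. A *sentence* is a Boolean combination of such expressions, and $\mathrm{Mod}(\alpha)$ is the class of models of the sentence $\alpha$. We identify a global axiom $\Phi$ with $\mathsf A\Phi$, and a finite theory with the conjunction of its axioms. An *action theory* is a finite set of laws. Sentences have the finite model property, and their satisfiability is decidable in exponential time (Blackburn, de Rijke, & Venema, 2001).

### 2.2 Closeness and Minimal Change Operators

We compare sequences of sets lexicographically: one is *smaller* than another if, at the first position where they differ, its entry is a proper subset of the other's. This is a strict partial order. We write $\triangle$ for symmetric difference.

**Definition 2.1 (Closeness; Varzinczak, 2010)** *Let $M=\langle W,R\rangle$. Then $N$ is* closer *to $M$ than $N'$ if $(W\triangle W_N,\ R\triangle R_N)$ is smaller than $(W\triangle W_{N'},\ R\triangle R_{N'})$. A model of $\alpha$ is* closest *to $M$ if no model of $\alpha$ is closer.*

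Only finitely many models $N'$ satisfy $W\triangle W_{N'}\subseteq W\triangle W_N$, since their worlds lie in $W\cup W_N$. Hence every nonempty class of models has minimal elements, in this order and in any lexicographic order with the same first entry.

**Definition 2.2 (Minimal Change Operator)** *A* minimal change operator *assigns to each signature, model $M$ and sentence $\alpha$ a set $M\circ\alpha$ of models of $\alpha$ closest to $M$. This set must be nonempty whenever $\alpha$ is satisfiable.*

Minimizing any distance that refines closeness gives such an operator. Each operator induces three operations on a class $\mathcal M$ of models:

- *update:* $\mathcal M\diamond\alpha=\bigcup_{M\in\mathcal M}M\circ\alpha$;
- *revision:* $\mathcal M*\alpha=\mathcal M\cap\mathrm{Mod}(\alpha)$ if this class is nonempty, and $\mathcal M*\alpha=\mathcal M\diamond\alpha$ otherwise;
- *contraction:* $\mathcal M-\alpha=\mathcal M\cup(\mathcal M*\neg\alpha)$.

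Revision follows Varzinczak's Definition 8.7, whose form goes back to Borgida (1985). His contraction offers several outcomes, each adding one countermodel. Ours takes the union of such outcomes, and so entails what they all entail.

A *history* is an initial sentence $\tau$ followed by finitely many updates, revisions and contractions. It denotes the class obtained by applying them in turn to $\mathrm{Mod}(\tau)$. It *entails* a sentence $\beta$ if that class is contained in $\mathrm{Mod}(\beta)$. The *entailment problem* takes a signature, a history and $\beta$ as input.

## 3. Semantics of General Change

Fix $M=\langle W,R\rangle$. For a model $N$, we call the transitions in $R\cap R_N$ *kept*, those in $R\setminus R_N$ *deleted*, and those in $R_N\setminus R$ *added*. A *target* of $N$ is a world at which some added transition ends.

### 3.1 Gradings and Profiles

**Definition 3.1 (Grading)** *Let $\Gamma=(\Gamma_1,\dots,\Gamma_d)$, $d\ge1$, be a sequence of finite sets of diamonds. A* $k$-formula *is a formula equivalent, at all worlds of all models, to a Boolean combination of $\top$, fluents and members of $\Gamma_1\cup\dots\cup\Gamma_k$. We call $\Gamma$ a* grading *if the argument of each member of $\Gamma_k$ is a $(k-1)$-formula. It* covers *$\alpha$ if $\Phi$ is a $d$-formula for each $\mathsf A\Phi$ occurring in $\alpha$.*

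We also write $\Gamma$ for the union of the $\Gamma_k$. A transition $(w,a,z)$ of $N$ is a *witness* of $\langle a\rangle\chi$ at $w$ if $\chi$ is true at $z$ in $N$. A diamond is *new* at $w$ if it is true there in $N$ but has no kept witness.

**Definition 3.2 (Profile)** *Put*
$$\mathrm{New}_k(N)=\{(w,\delta):\delta\in\Gamma_k\text{ is new at }w\},$$
$$\mathrm{Arg}_k(N)=\{\chi:(w,\langle a\rangle\chi)\in\mathrm{New}_k(N)\text{ for some }w,a\}.$$
*The* profile *of $N$ is the sequence*
$$\bigl(W\triangle W_N,\ R\setminus R_N,\ \mathrm{New}_1(N),\ \mathrm{Arg}_2(N),\ \mathrm{New}_2(N),\ \dots,\ \mathrm{Arg}_d(N),\ \mathrm{New}_d(N)\bigr).$$
*A model of $\alpha$ is* optimal *if no model of $\alpha$ has a smaller profile.*

The entries with index $k$ form *level* $k$. The $\mathrm{Arg}$ entries are needed only for Section 5.2. In the coffee example, adding the refund has a smaller profile than removing the purchase, because it deletes nothing.

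Two models with the same worlds *agree* on a formula if they make it true at the same worlds.

**Lemma 3.1** *Let $N$ and $N'$ have the same worlds.*

1. *If they delete the same transitions and $\mathrm{New}_j(N)=\mathrm{New}_j(N')$ for all $j\le k$, then they agree on all $k$-formulas.*
2. *Suppose that, for all $w$ and $\langle a\rangle\chi\in\Gamma$, this diamond is true at $w$ in $N$ exactly when some $(w,a,z)\in R_{N'}$ has $\chi$ true at $z$ in $N$. Then $N$ and $N'$ agree on all $d$-formulas. If they also delete the same transitions, they have the same profile.*

**Proof:** We show by induction on $j$ that the models agree on the $j$-formulas. The case $j=0$ is trivial. Assume they agree on the $(j-1)$-formulas, and hence on the arguments of $\Gamma_j$.

In part 1, a member of $\Gamma_j$ is true at $w$ exactly when it has a kept witness or is new at $w$. Both conditions are the same in the two models. In part 2, the hypothesis now says directly that the models agree on $\Gamma_j$.

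Finally, a profile is determined by the worlds, the kept transitions and the truth sets of the $d$-formulas. □

### 3.2 Selecting Closest Models

A profile does not register redundant added transitions. We remove these separately.

**Definition 3.3 (Lean Model)** *Two worlds of $N$ are* alike *if they satisfy the same arguments of members of $\Gamma$. The model $N$ is* lean *if*

- *(L1) every added transition is the only witness of some member of $\Gamma$ at its source; and*
- *(L2) no two distinct targets are alike.*

*If $\Gamma$ covers $\alpha$, then $M\circ_\Gamma\alpha$ is the set of lean optimal models of $\alpha$.*

**Theorem 3.1** *Let $\Gamma$ cover a satisfiable sentence $\alpha$. Then $M\circ_\Gamma\alpha$ is a nonempty set of models of $\alpha$ closest to $M$.*

**Proof:** For nonemptiness, take an optimal model of $\alpha$. Choose a representative from each class of alike targets, and redirect each added transition to the representative of its target. By Lemma 3.1(2), the result satisfies $\alpha$. It deletes no more than before, so by optimality it deletes the same transitions. It therefore has the same profile, and it satisfies (L2).

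Now remove, one at a time, added transitions that violate (L1). By Lemma 3.1(2), each removal preserves the $d$-formulas and the profile. The process ends in a lean optimal model.

For closeness, let $N\in M\circ_\Gamma\alpha$, and suppose $N'$ is a closer model of $\alpha$. By optimality of $N$, the two have the same worlds. Hence $R\triangle R_{N'}\subsetneq R\triangle R_N$. By optimality again they delete the same transitions, so $R_{N'}\subsetneq R_N$.

Suppose their profiles coincide before level $k$. By Lemma 3.1(1) they agree on the $(k-1)$-formulas. As $N'$ has fewer added transitions, $\mathrm{New}_k(N')\subseteq\mathrm{New}_k(N)$ and $\mathrm{Arg}_k(N')\subseteq\mathrm{Arg}_k(N)$. Optimality forces equality.

By induction the profiles coincide, so $N$ and $N'$ agree on all $d$-formulas. But $N'$ lacks an added transition of $N$, which is the only witness of some member of $\Gamma$. This is a contradiction. □

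## 4. A Small Model Property

Let $\sim$ be an equivalence relation on a finite set $U$ of worlds, and let $\pi:U\to U$ send each world to a fixed representative of its class. Put $\pi(w,a,z)=(\pi w,a,\pi z)$. The *quotient* of a model $N$ with $W_N\subseteq U$ is $\bar N=\langle\pi(W_N),\pi(R_N)\rangle$.

**Definition 4.1 (Faithful Equivalence)** *Let $W\cup W_N\subseteq U$. The relation $\sim$ is* faithful *for $M$, $N$ and $\Gamma$ if $w\sim w'$ implies the following.*

- *(F1) The worlds $w$ and $w'$ have the same valuation, and each of $W$ and $W_N$ contains both or neither.*
- *(F2) If they lie in $W_N$, then in $N$ the same members of $\Gamma$ are true at them, and the same members are new at them.*
- *(F3) For all $a$ and $z$, the transition $(w,a,z)$ is added exactly when $(w',a,z)$ is.*
- *(F4) If $w$ is a target, then $w=w'$.*

The next theorem is the central step. Its proof pulls a better repair of $\bar M$ back to a repair of $M$. The pulled-back model may add many transitions that $N$ does not have, so it need not be closer than $N$. It does, however, have a smaller profile.

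**Theorem 4.1** *If $N\in M\circ_\Gamma\alpha$ and $\sim$ is faithful, then $\bar N\in\bar M\circ_\Gamma\alpha$.*

**Proof:** For $\bar N$ and its competitors, the notions of Section 3 are taken relative to $\bar M$.

*Step 1: truth is preserved.* We show by induction on $k$ that a $k$-formula is true at $w$ in $N$ exactly when it is true at $\pi w$ in $\bar N$. For $k=0$ this is (F1). By the induction hypothesis, $\delta\in\Gamma_k$ is true at $\pi w$ in $\bar N$ exactly when it is true in $N$ at some $w'\sim w$. By (F2) this means that it is true at $w$. In particular, $\bar N$ satisfies $\alpha$.

*Step 2: $\pi$ maps the kept, deleted and added transitions of $N$ onto those of $\bar N$, respectively.* Images of kept transitions are clearly kept.

Suppose a deleted transition $(w,a,z)$ has the same image as some $(w',a,z')\in R_N$. Then $w,z\in W_N$ by (F1). If $\langle a\rangle\chi\in\Gamma$ and $\chi$ is true at $z$ in $N$, then $\chi$ is true at $z'$. So the diamond is true at $w'$, and hence at $w$. By Lemma 3.1(2), restoring $(w,a,z)$ to $N$ preserves $\alpha$, which contradicts optimality. Thus images of deleted transitions are deleted.

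By (F3) and (F4), any triple with the same image as an added transition is itself added, and so is not in $R$. Thus images of added transitions are added. Every transition of $\bar M$ or $\bar N$ is an image, so all three maps are onto.

*Step 3: $\bar N$ is lean.* By (F2), whether $\delta\in\Gamma$ has a kept witness at $w$ depends only on the class of $w$. With Steps 1 and 2 this gives
$$\delta\text{ has a kept witness at }w\text{ in }N\iff\delta\text{ has a kept witness at }\pi w\text{ in }\bar N.\tag{1}$$
By (F3) and (F4), a representative has the same added transitions in $\bar N$ as in $N$, and the two models have the same targets. Hence (L1) and (L2) pass to $\bar N$.

*Step 4: $\bar N$ is optimal.* Suppose a model $L$ of $\alpha$ has a smaller profile than $\bar N$. Then $W_L\subseteq\pi(W\cup W_N)$. Define $L^+$ by
$$W_{L^+}=\pi^{-1}(W_L),\qquad R_{L^+}=\{(w,a,z):\pi(w,a,z)\in R_L\}.$$
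The map $\pi$ is a surjective bounded morphism from $L^+$ to $L$. So $w$ in $L^+$ and $\pi w$ in $L$ satisfy the same formulas, and $L^+$ satisfies $\alpha$. We compare the profiles of $L^+$ and $N$ entry by entry.

By (F1), their first entries are the preimages of the first entries for $L$ and $\bar N$. Their second entries are the preimages of the second entries for $L$ and $\bar N$ under the surjection $\pi:R\to\pi(R)$. This holds for $L^+$ by definition and for $N$ by Step 2. Preimages under a surjection preserve both equality and proper inclusion.

Now suppose the profiles of $L$ and $\bar N$ coincide before level $k$. Then $L$ and $\bar N$ keep the same transitions and, by Lemma 3.1(1), agree on the $(k-1)$-formulas. The same is therefore true of $L^+$ and $N$. So for $\delta\in\Gamma_k$, equivalence (1) also holds with $L^+$ and $L$ in place of $N$ and $\bar N$.

It follows that $\mathrm{New}_k(L^+)$ is the preimage of $\mathrm{New}_k(L)$, just as $\mathrm{New}_k(N)$ is the preimage of $\mathrm{New}_k(\bar N)$. In particular, $\mathrm{Arg}_k(L^+)=\mathrm{Arg}_k(L)$ and $\mathrm{Arg}_k(N)=\mathrm{Arg}_k(\bar N)$.

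Thus the profiles of $L^+$ and $N$ first differ where those of $L$ and $\bar N$ do, and in the same direction. This contradicts the optimality of $N$. □

A *chain* is a sequence $M_0,\dots,M_m$ of models in which each step is either of the form $M_i=M_{i-1}$ or of the form $M_i\in M_{i-1}\circ_{\Gamma^i}\alpha_i$.

**Corollary 4.1** *Consider a chain and a finite set $\Sigma$ of sentences. Let $s$ bound $m$, the size of the signature, the total length of $\Sigma$ and every $|\Gamma^i|$. Then there is a chain $\bar M_0,\dots,\bar M_m$, with steps of the same forms and $2^{O(s^3)}$ worlds in total, such that $\bar M_i$ and $M_i$ satisfy the same members of $\Sigma$.*

**Proof:** On the set of all worlds of the chain, take the coarsest equivalence that

- respects valuations and membership in each $M_i$;
- respects the truth in each $M_i$ of all subformulas occurring in $\Sigma$; and
- is faithful for each step of the second form.

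The quotients form a chain by Theorem 4.1. They preserve $\Sigma$ by the usual filtration lemma (Blackburn et al., 2001, Section 2.3).

In each step there are at most $2^s$ targets by (L2), and at most $s$ added transitions leave any world by (L1). So (F3) distinguishes at most $(s2^s+1)^s$ classes per step, and (F4) at most $2^s+1$. All other conditions record $O(s)$ bits per model. □

## 5. Two Decidable Operators

### 5.1 An Operator of Optimal Complexity

Given $\alpha$, let $\alpha'$ be the first sentence of the signature that is equivalent to $\alpha$, ordering sentences by length and then lexicographically. It is no longer than $\alpha$, and exhaustive search finds it in exponential time.

Let $\Gamma_k$ consist of the diamonds of modal depth $k$ occurring in $\alpha'$, for $1\le k\le\max(1,\operatorname{depth}\alpha')$. This is a grading that covers $\alpha'$. Put
$$M\circ_{\mathrm{sub}}\alpha=M\circ_\Gamma\alpha'.$$
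By Theorem 3.1 this is a minimal change operator, and it depends on $\alpha$ only through $\mathrm{Mod}(\alpha)$.

**Theorem 5.1** *Entailment for $\circ_{\mathrm{sub}}$ is decidable in exponential space. It is in $\mathrm{coNExp}^{\mathrm{NP}}$ for histories that contain only updates, and for histories with one step.*

**Proof:** A sequence of updates of $\tau$ fails to entail $\beta$ exactly when some corresponding chain starts in a model of $\tau$ and ends in a model of $\neg\beta$. By Corollary 4.1 we may guess such a chain of exponential size.

Truth and leanness can be checked in time polynomial in that size. A competitor to $M_i$ uses only worlds of $M_{i-1}$ and $M_i$, so one NP query per step checks optimality. Hence non-entailment is in $\mathrm{NExp}^{\mathrm{NP}}$.

For a single revision or contraction, an exponential-time satisfiability test tells us which case of the definition of $*$ applies. The resulting class is the union of at most two classes, each given by a sentence or by one update. The same bound follows.

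For a general history, settle these case distinctions from left to right. Once those for an initial part are settled, its models are the final members of chains with prescribed options at each step. An option is to apply $\circ_{\mathrm{sub}}$, or to leave the model unchanged, possibly on condition that it satisfies a given sentence. Put these sentences in $\Sigma$, together with $\tau$ and the sentence being tested. By Corollary 4.1, the next case distinction, and finally entailment, can be decided by enumerating chains of exponential size. □

### 5.2 An Operator Given by an Order

The grading above varies with the input. The stronger postulates need one order for each $M$, independent of $\alpha$.

A *$k$-type* is a conjunction containing either $\chi$ or $\neg\chi$ for each formula $\chi$ of length at most $k$, listed in a fixed order. Each world of a model satisfies exactly one $k$-type. Let
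$$\Gamma_k=\{\langle a\rangle t: a\text{ an action},\ t\text{ a }k\text{-type}\},\qquad\Gamma^{(d)}=(\Gamma_1,\dots,\Gamma_d).$$
A diamond of length at most $k+1$ is equivalent to a disjunction of members of $\Gamma_k$. So formulas of length at most $k$ are $(k-1)$-formulas. Hence $\Gamma^{(d)}$ is a grading, and it covers all sentences of length at most $d$.

We identify $\mathrm{New}_k(N)$ with a set of triples $(w,a,t)$. Regarding each world as its own $\omega$-type, we let $\mathrm{New}_\omega(N)$ be the set of added transitions and $\mathrm{Arg}_\omega(N)$ the set of targets.

The *full profile* of $N$ continues the sequence of Definition 3.2 through all finite levels, and ends with $\mathrm{Arg}_\omega(N),\mathrm{New}_\omega(N)$. It determines $N$. Let $M\circ_{\mathrm{ord}}\alpha$ be the set of models of $\alpha$ whose full profile is minimal.

**Lemma 5.1** *If $d$ is at least the length of $\alpha$, then $M\circ_{\mathrm{ord}}\alpha=M\circ_{\Gamma^{(d)}}\alpha$.*

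**Proof:** Let $d<k\le\omega$. In any model $L$, a witness $(w,a,z)$ for $(w,a,t)\in\mathrm{New}_d(L)$ yields a member $(w,a,t')$ of $\mathrm{New}_k(L)$, where $t'$ is the $k$-type of $z$. Since $t'$ determines $t$,
$$|\mathrm{New}_d(L)|\le|\mathrm{New}_k(L)|\le|\mathrm{New}_\omega(L)|,\qquad|\mathrm{Arg}_d(L)|\le|\mathrm{Arg}_k(L)|\le|\mathrm{Arg}_\omega(L)|.\tag{2}$$

($\supseteq$): Let $N$ be lean and optimal. By (L1), replacing each target by its $d$-type maps the added transitions injectively into $\mathrm{New}_d(N)$. By (L2), it maps the targets injectively into $\mathrm{Arg}_d(N)$. So (2) holds with equality for $N$.

Suppose a model $L$ of $\alpha$ has a smaller full profile. By optimality, the profiles coincide through level $d$. By (2), each later entry for $L$ has at least as many elements as the entry for $N$. It cannot be a proper subset, which is a contradiction.

($\subseteq$): Let $N$ have minimal full profile. Then $N$ is optimal. For each $t\in\mathrm{Arg}_d(N)$, choose the end $z_t$ of a witness for some $(w,a,t)\in\mathrm{New}_d(N)$. Let $N'$ have the worlds and kept transitions of $N$, together with $(w,a,z_t)$ for each $(w,a,t)\in\mathrm{New}_d(N)$.

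By Lemma 3.1(2), $N'$ agrees with $N$ on the $d$-formulas, so it satisfies $\alpha$. By optimality it deletes the same transitions. Thus $N'$ has the same profile through level $d$, and it is lean by construction.

Suppose the full profiles first differ at level $k>d$. Then worlds have the same $k$-types in $N$ and $N'$. This follows from Lemma 3.1(1) for finite $k$ and is trivial for $k=\omega$. The set $\mathrm{Arg}_k(N')$ consists of the $k$-types of the $z_t$, so it is contained in $\mathrm{Arg}_k(N)$.

If these two sets are equal, then every witness in $N$ for a triple $(w,a,t)\in\mathrm{New}_d(N)$ ends in a world with the $k$-type of $z_t$. Hence $\mathrm{New}_k(N')\subseteq\mathrm{New}_k(N)$.

In either case $N'$ has the smaller full profile, a contradiction. So the full profiles coincide, and $N=N'$ is lean. □

**Theorem 5.2** *The operator $\circ_{\mathrm{ord}}$ is a minimal change operator, and its entailment problem is decidable in triply exponential space.*

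**Proof:** The first claim follows from Lemma 5.1 and Theorem 3.1. The grading $\Gamma^{(d)}$ has doubly exponential size. The last paragraph of the proof of Theorem 5.1 therefore applies with chains of triply exponential size. □

### 5.3 Assessment of Postulates

For classes of models, the update postulates of Katsuno and Mendelzon (1992) read as follows.

- (U1) $\mathcal M\diamond\alpha\subseteq\mathrm{Mod}(\alpha)$.
- (U2) If $\mathcal M\subseteq\mathrm{Mod}(\alpha)$, then $\mathcal M\diamond\alpha=\mathcal M$.
- (U3) If $\mathcal M$ and $\mathrm{Mod}(\alpha)$ are nonempty, so is $\mathcal M\diamond\alpha$.
- (U4) Equivalent sentences give the same update.
- (U5) $(\mathcal M\diamond\alpha)\cap\mathrm{Mod}(\beta)\subseteq\mathcal M\diamond(\alpha\wedge\beta)$.
- (U6) If $\mathcal M\diamond\alpha\subseteq\mathrm{Mod}(\beta)$ and $\mathcal M\diamond\beta\subseteq\mathrm{Mod}(\alpha)$, then $\mathcal M\diamond\alpha=\mathcal M\diamond\beta$.
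- (U7) If $\mathcal M$ is a singleton, then $(\mathcal M\diamond\alpha)\cap(\mathcal M\diamond\beta)\subseteq\mathcal M\diamond(\alpha\vee\beta)$.
- (U8) $(\mathcal M\cup\mathcal M')\diamond\alpha=(\mathcal M\diamond\alpha)\cup(\mathcal M'\diamond\alpha)$.

**Theorem 5.3** *The operator $\circ_{\mathrm{ord}}$ satisfies (U1)–(U8), and $\circ_{\mathrm{sub}}$ satisfies (U1)–(U4) and (U8). Both satisfy the Levi identity*
$$\mathcal M*\alpha=(\mathcal M-\neg\alpha)\cap\mathrm{Mod}(\alpha).$$

**Proof:** Postulates (U1)–(U3) and (U8) hold for every minimal change operator, and (U4) holds by construction. Postulates (U5) and (U7) hold for minimal elements in any partial order.

For (U6), let $N$ be a minimal model of $\alpha$ for some $M\in\mathcal M$. Then $N$ satisfies $\beta$. If it were not minimal for $\beta$, a minimal model of $\beta$ would lie strictly below it. That model would satisfy $\alpha$, a contradiction. The converse inclusion is symmetric.

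By (U4), the right side of the Levi identity is $(\mathcal M\cap\mathrm{Mod}(\alpha))\cup(\mathcal M*\alpha)$, which equals $\mathcal M*\alpha$. □

Thus revision by an axiom $\Phi$ is contraction by $\neg\mathsf A\Phi$ followed by expansion. This contraction is the operation that was missing when only laws could be contracted.

### 5.4 Changing Valuations

In description logic terms, global axioms are $\mathcal{ALC}$ TBoxes. There the usual version of Winslett's (1988) update fixes the domain and allows valuations to change. It minimizes, under inclusion, the set of all changed concept and role facts.

**Corollary 5.1** *For $\mathcal{ALC}$ TBoxes over finite interpretations, one can select a subset of the Winslett updates of each interpretation, nonempty whenever such an update exists, so that entailment after any sequence of updates is in $\mathrm{coNExp}^{\mathrm{NP}}$.*

**Proof:** Compare only models with the same domain. Replace the first profile entry by the set of pairs $(w,p)$ at which the valuation changes. Models with equal first entries again have the same worlds and valuations, so the proofs of Section 3 apply.

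In (F1), require equal valuations in $M$ and equal valuations in $N$. In Step 4 of Theorem 4.1, give $w$ in $L^+$ the valuation of $\pi w$ in $L$. The first entries are again preimages, and the remaining arguments are unchanged. □

## 6. Limits of Minimal Change

Our negative results use the saturation technique of Eiter and Gottlob (1995).

A *test* consists of a base signature with a distinguished fluent $r$, a formula $\kappa$ over it, and a formula $\xi$ that may also contain extra propositional *variables*. A world of a base model *passes* the test if it satisfies $r\wedge\kappa$ and falsifies $\xi$ under every interpretation of the variables.

**Lemma 6.1** *From a test one can compute in polynomial time an action theory $\mathcal T$, a law $\Psi\in\mathcal T$ and formulas $\Phi,\Theta$, using extra actions but no extra fluents, with the following properties. Let $\alpha$ be either $\mathsf A\Phi$ or $\neg\mathsf A\neg\Theta$. Then no model of $\mathcal T$ satisfies $\alpha$, and:*

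1. *If no world of any base model passes, then every model of $\alpha$ closest to a model of $\mathcal T$ satisfies $\Psi$.*
2. *Suppose a base model $G$ has a unique $r$-world $w_0$, and $w_0$ passes. Then there is a model $M$ of $\mathcal T$ on the worlds of $G$ such that some model of $\alpha$ closest to $M$ violates $\Psi$.*
3. *Suppose moreover that $w_0$ passes in every base model on these worlds in which it satisfies $\kappa$. Then every model of $\alpha$ closest to $M$ violates $\Psi$.*

**Proof:** See Appendix A. □

Since $\mathcal T$ is inconsistent with $\alpha$ and contains $\Psi$, the lemma applies to update and revision by $\Phi$, and to contraction by $\neg\Theta$.

### 6.1 A Lower Bound for Every Operator

**Theorem 6.1** *For every minimal change operator, entailment after a single update, revision or contraction by a formula is $\mathrm{coNExp}^{\mathrm{NP}}$-hard. This holds even when the initial theory is an action theory and the query is one of its laws.*

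**Proof:** We use the following form of succinct $\exists\forall$-satisfiability. The input is a Boolean formula $\theta$ and unary numbers $n$ and $m\ge3n$. For $u\in\{0,1\}^m$, let $u^1,u^2,u^3$ be its first three blocks of $n$ bits. The question is whether there is $X:\{0,1\}^n\to\{0,1\}$ such that no $Y:\{0,1\}^n\to\{0,1\}$ satisfies
$$\forall u\ \ \theta\bigl(u,X(u^1),X(u^2),X(u^3),Y(u^1),Y(u^2),Y(u^3)\bigr).\tag{3}$$

This problem is $\mathrm{NExp}^{\mathrm{NP}}$-hard by the standard Cook–Levin argument (cf. Eiter, Gottlob, & Mannila, 1997). Membership in a language of that class says that, for some exponentially long string $X$, no exponentially long string makes an exponential-time verifier reject. Let $Y$ encode the second string and a rejecting computation. This is described by a 3-CNF whose clauses are generated by a polynomial-size circuit. Then $u$ lists three variable indices, a clause number and the gate values of the circuit, and $\theta$ says that the clause is true if these data are consistent.

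The test has fluents $r,c,x,p_1,\dots,p_m$, actions $t,b_1,b_2,b_3$ and one variable $Y$. Let $\kappa$ be the conjunction of
$$[t]^{k-1}\Bigl(\langle t\rangle p_k\wedge\langle t\rangle\neg p_k\wedge\bigwedge_{i<k}\bigl((p_i\to[t]p_i)\wedge(\neg p_i\to[t]\neg p_i)\bigr)\Bigr)$$
for $1\le k\le m$, and
$$[t]^m\Bigl(\langle b_j\rangle\top\wedge[b_j]c\wedge\bigwedge_{k\le n}\bigl((p_{(j-1)n+k}\to[b_j]p_k)\wedge(\neg p_{(j-1)n+k}\to[b_j]\neg p_k)\bigr)\Bigr)$$
for $j=1,2,3$.

From a world satisfying $\kappa$, the worlds reached by $t^m$ carry all strings $u$. Call their $b_j$-successors *cells*. The *index* of a cell is given by its values of $p_1,\dots,p_n$. The $b_j$-successors of a world carrying $u$ exist, satisfy $c$ and have index $u^j$.

Write $\Box\chi$ for $[t]^m\bigwedge_j[b_j]\chi$, and $\Diamond$ for its dual. Let $\xi=\xi_1\vee\xi_2$, where
$$\xi_1=[t]^m\theta\bigl(p_1,\dots,p_m,\langle b_1\rangle x,\langle b_2\rangle x,\langle b_3\rangle x,\langle b_1\rangle Y,\langle b_2\rangle Y,\langle b_3\rangle Y\bigr),$$
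$$\xi_2=\Diamond(Y\wedge x)\wedge\Diamond(Y\wedge\neg x)\wedge\bigwedge_{k\le n}\bigl(\Box(Y\to p_k)\vee\Box(Y\to\neg p_k)\bigr).$$

Suppose the answer is no, and let a world satisfy $r\wedge\kappa$. If two of its cells have the same index and disagree on $x$, make $Y$ true at just these two. Then $\xi_2$ holds. Otherwise its cells define a function $X$, and a function $Y$ satisfying (3) makes $\xi_1$ true. So no world passes, and $\Psi$ is entailed by Lemma 6.1(1).

Suppose the answer is yes, with witness $X$. Let $G$ consist of the binary tree of depth $m$, with $r$ only at the root, and of one further world for each index $i$. These further worlds are the only $c$-worlds, and they satisfy $x$ exactly when $X(i)=1$. Add the transitions that $\kappa$ requires.

In any base model on these worlds whose root satisfies $\kappa$, there is exactly one cell per index. So $\xi_2$ is false under every interpretation of $Y$, and $\xi_1$ is false by the choice of $X$. By Lemma 6.1(3), $\Psi$ is not entailed, whichever closest models the operator selects. □

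Theorems 5.1–5.3 and 6.1 together prove Theorem 1.1.

### 6.2 Other Notions of Distance

**Theorem 6.2** *For the operator that returns all closest models, it is undecidable whether a law of an action theory is still entailed after one revision by a formula. The same holds for contraction.*

**Proof:** It is undecidable whether a finite set of Wang tiles can tile some finite torus (Gurevich & Koryakov, 1972). Take a fluent for each tile, the fluent $r$, and actions $s,h,v$. Let $\kappa$ say that an $s$-successor exists, and that every $s$-successor carries exactly one tile, has $h$- and $v$-successors, and matches all of them horizontally and vertically, respectively. Let
$$\xi=\bigl([s]Y\wedge\langle s\rangle(\langle h\rangle\neg Y\vee\langle v\rangle\neg Y)\bigr)\ \vee\ \langle s\rangle\bigl(\langle h\rangle\langle v\rangle Y\wedge\langle v\rangle\langle h\rangle\neg Y\bigr).$$
Given a tiled torus, add a unique $r$-world with $s$-transitions to all its points. This world passes.

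Conversely, suppose a world passes, and let $S$ be its set of $s$-successors. Taking $Y=S$ shows that $S$ is closed under $h$- and $v$-transitions. Choose successor functions $h,v:S\to S$. Taking singletons for $Y$ shows that they commute.

As $S$ is finite, some $q\ge1$ satisfies $h^{2q}=h^q$ and $v^{2q}=v^q$. For any $z\in S$, the tiles at $h^{q+i}v^{q+j}(z)$ then tile the $q\times q$ torus. Now apply parts 1 and 2 of Lemma 6.1. □

The same reduction rules out several natural variants. In particular, giving priority to deletions is not enough without the levels of the profile.

**Proposition 6.1** *Entailment after one revision is undecidable in each of these cases:*

1. *the operator minimizes $(W\triangle W_N,\ R\setminus R_N,\ R_N\setminus R)$ lexicographically;*
2. *the operator minimizes $|W\triangle W_N|$ and then $|R\triangle R_N|$;*
3. *the input may declare actions whose transitions must not change, and the operator selects in any way among the closest models respecting this, returning at least one when possible.*

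**Proof:** See Appendix B. □

With one world per valuation and a given signature there are only finitely many models, so brute force decides entailment for the operator of Theorem 6.2. It is undecidable, however, whether a conclusion drawn there survives the addition of unused fluents. Indeed, the proof of Lemma 6.1 never changes the set of worlds, and enough unused fluents give the points of any torus distinct valuations.

### 6.3 Finite Bases

We represent a changed theory by its history. One cannot in general compile a history into finitely many global axioms.

**Proposition 6.2** *Let the signature contain a fluent $p$ and distinct actions $a,b$. For no minimal change operator are the formulas entailed by the revision of $[a]\bot$ by $\langle a\rangle\top$ exactly the consequences, in this signature, of a finite set of global axioms. This holds even if the axioms may use extra fluents and actions.*

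**Proof:** Each closest model just adds one $a$-transition at every world. So $\langle a\rangle\chi\to[a]\chi$ is entailed for all $\chi$.

Apply the operator to a $b$-cycle of length $n$ with one $p$-world, and take a target in a selected model. It satisfies a formula
$$\chi_n=\bigwedge_{0\le i\le2n}\bigl(\langle b\rangle^i\top\wedge[b]^i\ell_i\bigr),\qquad\ell_i\in\{p,\neg p\},$$
describing its $b$-path. The $\chi_n$ are pairwise inconsistent, and no $[a]\neg\chi_n$ is entailed.

A finite axiomatization would therefore have, for each $n$, a model with a transition $(w_n,a,z_n)$ such that $\chi_n$ is true at $z_n$. Two of these worlds, say $z_n$ and $z_{n'}$, agree on all subformulas of the axioms. In the disjoint union of their models, add $(w_n,a,z_{n'})$. The axioms still hold, but $\langle a\rangle\chi_n\to[a]\chi_n$ fails at $w_n$. □

For our two operators one can still compute, for each $k$, a finite axiomatization of the entailed formulas of modal depth at most $k$. These formulas have a computable finite set of representatives, and each can be tested. In the same way one computes the strongest entailed action theory.

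## 7. Related Work

Our starting point is the work of Varzinczak (2010), whose closeness relation adapts Winslett's (1988) possible models approach. His operators accept the three kinds of laws, and his algorithms return action theories. He also confines added transitions to *relevant target worlds*, a condition defined for laws that we do not impose. Zhang and Ding (2008) update a given Kripke model by a temporal formula, whereas entailment concerns all models of a theory. Eiter, Erdem, Fink, and Senko (2005) measure change on sets of laws.

For description logics, Zheleznyakov, Kharlamov, Nutt, and Calvanese (2019) classify model-based evolution semantics and show that, for most of them, the results are not expressible in DL-Lite. Proposition 6.2 is of the same kind, but covers every selection of closest models. Baader, Lutz, Miličić, Sattler, and Wolter (2005) obtain undecidability for a possible models semantics of actions in $\mathcal{ALCQI}$. Qi, Liu, and Bell (2006) revise by weakening axioms, and Klumpp and Ribeiro (2024) construct computable contraction functions for linear temporal logic using automata. Neither approach minimizes the transitions changed in a Kripke model.

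The closest technical work is on circumscription. Bonatti et al. (2009) prove $\mathrm{NExp}^{\mathrm{NP}}$-completeness when only concept names are minimized or fixed and roles vary freely. They prove undecidability for $\mathcal{ALC}$ with a fixed role, and with minimized roles under a TBox. Di Stefano et al. (2025) prove undecidability of minimal model reasoning already for $\mathcal{EL}$. Theorem 6.2 and Proposition 6.1 are to be expected from these results, and use similar methods.

In that literature, decidability with minimized roles is recovered by restricting the axioms, sometimes together with a pointwise notion of minimality (Di Stefano, Ortiz, & Šimkus, 2023). We allow arbitrary axioms and keep full minimality. The profile is a form of prioritized circumscription (Lifschitz, 1985), and transferring a competitor from a filtration to the original model follows the pattern of Bonatti et al.'s upper bound. To our knowledge, the new points are that such priorities can select relation-minimal repairs of any given finite model, that decidability survives iteration, and that a matching lower bound holds for all selections.

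## 8. Concluding Remarks

We have shown that change by adding and removing worlds and transitions extends to all $\mathsf K_n$-formulas with decidable entailment, over finite models. Decidability depends on how ties between closest models are broken. For a single change, the least complexity any operator can have is $\mathrm{coNExp}^{\mathrm{NP}}$, and it is attained.

Our operators prefer adding transitions to deleting them. This will not suit every domain, and we do not know whether a decidable operator can give strict priority to avoiding additions. We also leave open whether one operator can satisfy all of (U1)–(U8) and meet the $\mathrm{coNExp}^{\mathrm{NP}}$ bound. Finally, the proof of Theorem 4.1 relies on nondeterminism, so the case in which all actions must be deterministic needs a different argument.

## Appendix A. Proof of Lemma 6.1

Add three variables $C_1,C_2,C_3$ to those of $\xi$. Introduce actions $o$ and $g$, and two *flag* actions $f_Z^0,f_Z^1$ for each variable $Z$. Let $\mathcal T$ consist of $\Psi=[g]\bot$ and of $[f]\bot$ for each flag action $f$. Write $\chi^*$ for the result of replacing each variable $Z$ in $\chi$ by $\langle f_Z^1\rangle\top$. Put
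$$\mathit{some}=\bigwedge_Z(\langle f_Z^0\rangle\top\vee\langle f_Z^1\rangle\top),\qquad\mathit{all}=\bigwedge_Z(\langle f_Z^0\rangle\top\wedge\langle f_Z^1\rangle\top),\qquad\mathit{alarm}=\langle g\rangle\top.$$

Let $P$ contain the empty sequence and, for each occurrence of a variable in $\xi$, the sequence of actions in whose scope it lies. The *view* of $w$ is the set of worlds reached from $w$ by sequences in $P$. The truth of $\xi$ at $w$ depends on the variables only through their values in this view. Put
$$\mathit{esc}=\bigvee_{j\le3}\ \bigvee_{\sigma\in P}\bigl(C_j\wedge\langle\sigma\rangle\langle o\rangle\neg C_j\bigr).$$

Let $\Phi$ be the conjunction of

- $\langle o\rangle\top\wedge[o]r\wedge\mathit{some}\wedge(\mathit{alarm}\to\mathit{all})$;
- $(\mathit{alarm}\to[b]\mathit{alarm})\wedge(\langle b\rangle\mathit{alarm}\to\mathit{alarm})$, for each base action $b$ and for $b=o$;
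- $r\to\bigl(\kappa\wedge(\mathit{alarm}\vee\xi^*\vee\mathit{esc}^*)\bigr)$.

Let
$$\Theta=r\wedge\kappa\wedge\bigwedge_{\sigma\in P}[\sigma]\mathit{some}\wedge\Bigl(\mathit{alarm}\to\bigwedge_{\sigma\in P}[\sigma]\mathit{all}\Bigr)\wedge(\mathit{alarm}\vee\xi^*).$$
Both formulas imply *some*, so no model of $\mathcal T$ satisfies $\alpha$.

*Part 1.* Let $N$ be a model of $\alpha$ with a $g$-transition. Relative to a model of $\mathcal T$, all its flag and $g$-transitions are added. It suffices to remove some of them while preserving $\alpha$.

Suppose first that $\alpha=\neg\mathsf A\neg\Theta$, with $\Theta$ true at $w$. If *alarm* is false at $w$, remove all $g$-transitions. Otherwise *all* holds throughout the view of $w$. Since $w$ does not pass, some interpretation makes $\xi$ true there. Remove all $g$-transitions. At each world of the view, also remove the $f_Z^i$-transitions for which $i$ differs from the value of $Z$. In both cases $\Theta$ remains true at $w$.

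Now suppose that $\alpha=\mathsf A\Phi$. Let $S$ be the set of worlds satisfying *alarm*. No base or $o$-transition enters or leaves $S$. Call an $r$-world $w\in S$ *private* if all $o$-transitions from its view end at $w$. Every world has an $o$-successor, so distinct private worlds have disjoint views. As no world passes, one interpretation on $S$ makes $\xi$ true at all private worlds.

For each other $r$-world $w\in S$, choose an $o$-successor $e(w)\ne w$ of a world in its view. Every subgraph of the graph with edges $\{w,e(w)\}$ has at most as many edges as vertices, so this graph is 3-colourable. Interpreting the $C_j$ as the colour classes makes *esc* true at all these worlds.

Remove all $g$-transitions, and remove the flag transitions from $S$ that disagree with this interpretation. The resulting model satisfies $\Phi$ in $S$ by construction. Outside $S$, nothing on which $\Phi$ depends has changed.

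*Part 2.* Let $M$ be $G$ with an $o$-transition from every world to $w_0$. For $\Phi$, obtain $N$ by adding, at every world, a loop for $g$ and for each flag action. For $\Theta$, add the flag loops throughout the view of $w_0$, and a $g$-loop at $w_0$. Then $N$ satisfies $\alpha$ and violates $\Psi$.

A closer model of $\alpha$ could differ from $N$ only by lacking some of these loops. In it, $\xi^*$ is false at $w_0$ because $w_0$ passes, and $\mathit{esc}^*$ is false because all $o$-transitions end at $w_0$. So *alarm* holds at $w_0$. In the case of $\Phi$, it then holds everywhere, by the $o$-transitions. In both cases all the loops are required. Hence $N$ is closest.

*Part 3.* Since $N$ has the same worlds as $M$, so does every closest model of $\alpha$. In such a model $w_0$ satisfies $\kappa$, and hence passes. So $\xi^*$ is false at $w_0$. In the case of $\Phi$, the conjunct $[o]r$ makes all $o$-transitions end at $w_0$, so $\mathit{esc}^*$ is false there too. Therefore *alarm* holds at $w_0$. □

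## Appendix B. Proof of Proposition 6.1

We use the test of Theorem 6.2 and the notation of Appendix A.

*Case 1.* The selected models are closest, so Lemma 6.1(1) applies. The model $N$ of Part 2 deletes nothing, so any model below it in this order would be closer. Hence $N$ is selected.

*Case 2.* Replace $\Phi$ by
$$\langle o\rangle\top\wedge[o]r\wedge\mathit{some}\wedge\bigl(r\to(\kappa\wedge(\mathit{alarm}\vee\xi^*\vee\mathit{esc}^*))\bigr).$$

Suppose no world passes, and take a model of this formula with a $g$-transition. The argument of Part 1, applied to the set of all worlds, gives an interpretation making $\xi\vee\mathit{esc}$ true at every $r$-world. Replace all flag and $g$-transitions by one flag loop per world and variable, encoding that interpretation. This needs strictly fewer changes, so $\Psi$ is entailed.

If a torus can be tiled, take $M$ from Part 2. Add one flag loop per world and variable, and one $g$-loop at $w_0$. A model with fewer changes would have to spend them all on *some*. It would then falsify *alarm*, $\xi^*$ and $\mathit{esc}^*$ at $w_0$. So our model is selected, and $\Psi$ is not entailed.

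*Case 3.* Declare $o$ and the base actions unchangeable. Part 1 removes only flag and $g$-transitions, so it still applies. If a torus can be tiled, the model $N$ of Part 2 is admissible. Hence every closest admissible model has the worlds and the base and $o$-transitions of $M$. As in Part 2, it satisfies *alarm* at $w_0$. □
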